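# Nearly Dimension-Free Superlinear Complexity of a Quasi-Newton Method for Nondifferentiable Contractions with Random Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a randomized quasi-Newton method for the equation $x=T(x)+a$ in $\Re^n$, where $T$ is a proximal map or any other nonexpansive map, known only through its values. Suppose that $T$ is a contraction with a fixed known factor, and that $a$ is a Gaussian perturbation, of standard deviation $\sigma\le1$, of an arbitrary vector. Other densities of bounded variation are also allowed. Without assuming differentiability or semismoothness, we prove that the method reduces the residual from $1$ to $2^{-L}$ with an expected number of
$$O\Big(\frac{L}{\log(2+L/(1+d))}+\log\frac{2n}{\sigma}\Big)$$
evaluations of $T$. Here $d$ is the mean squared Frobenius norm of the Jacobian of $T$ at the solution. When $d\ge1$ and $n\ge20L$, no method can improve the order of the first term, even for linear $T$. For an arbitrary nonexpansive $T$, the method converges whenever a solution exists, and for almost every such $a$ it uses $O(L/\log L)$ evaluations as $L\to\infty$.

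**Key words.** nondifferentiable convex optimization, proximal point, quasi-Newton method, smoothed analysis.

**AMS subject classifications.** 65K05, 90C53, 47H09, 68Q25

**Abbreviated title.** Quasi-Newton method with random data

## 1 Introduction

Consider the convex program
$$\min\{f(x)-c^Tx\mid x\in\Re^n\},\tag{1.1}$$
where $f$ is closed, proper and convex. For a fixed $\mu>0$, let $p(x)$ be the minimizer in the Moreau-Yosida regularization
$$F(x):=\min\{f(y)+\tfrac12\mu\|y-x\|^2\mid y\in\Re^n\}.\tag{1.2}$$
Since $\nabla F(x)=\mu(x-p(x))\in\partial f(p(x))$, the point $p(x^*)$ solves (1.1) whenever $\nabla F(x^*)=c$. With $T=p$ and $a=c/\mu$, this is an instance of
$$G(x):=x-T(x)-a=0,\tag{1.3}$$
where $T:\Re^n\to\Re^n$ is nonexpansive. Resolvents of maximal monotone operators and forward-backward splitting lead to the same equation. A quasi-Newton method for (1.3) takes steps
$$x_{k+1}=x_k-\tau_kB_k^{-1}G(x_k),\tag{1.4}$$
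where $B_k$ is built from differences of values of $G$.

Chen and Fukushima [4] globalized (1.4) for $T=p$ by monitoring the residual. Their superlinear convergence results require either semismoothness of $G$, with $B_k$ approaching the generalized Jacobian, or strong differentiability of $G$, with the Dennis-Moré condition. Differentiability hypotheses also underlie the superlinear results in [7, 12, 17]. Without them, safeguarded Anderson acceleration is known to converge globally, and linearly for contractions [1]. The explicit superlinear rates in [9, 10, 11, 15] assume a Lipschitz condition on the Hessian or Jacobian, which a proximal map need not satisfy.

Some assumption is unavoidable. In the worst case, a deterministic method needs on the order of $L$ evaluations to reach accuracy $2^{-L}$, even for contractions of the real line [18]. Linear equations are much easier. If $T$ is linear, $\|T\|\le1-1/\kappa$ and $\|T\|_F^2\le d$, then $k$ steps of GMRES reduce the residual by a factor $(\kappa^2d/k)^{k/2}$ [13]. For fixed $\kappa$ this gives $O(L/\log(2+L/(1+d)))$ evaluations in every dimension. This leads to the following question: If the data $a$ are slightly random, can an arbitrary contraction be handled as quickly as a linear one?

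We show that it can, up to a factor depending on $\kappa$ and an additive logarithmic term. As in smoothed analysis [16], $T$ is arbitrary but fixed. The vector $a$ has a density $\pi$ such that, for some $\sigma\in(0,1]$,
$$\int|\pi(x+h)-\pi(x)|\,dx\le\|h\|/\sigma\quad\text{for all }h\in\Re^n.\tag{1.5}$$
Every normal distribution with covariance at least $\sigma^2I$ satisfies (1.5). If $T$ is a contraction, then $I-T$ is bi-Lipschitz, so $T$ is almost surely differentiable at the solution $x^*$ by Rademacher's theorem. Put
$$d:=\mathbb E\|T'(x^*)\|_F^2\le\mathbb E\operatorname{rank}T'(x^*).\tag{1.6}$$
For $\ell_1$-regularized problems, $d$ is at most the expected number of nonzero components of the minimizer. Theorem 3.1 gives the bound stated in the abstract, and Theorem 4.1 gives the matching lower bound. The method does not need to know $d$ or $\sigma$. Theorem 3.2 treats general nonexpansive maps.

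Rademacher's theorem alone gives no such estimate. It does not say at which scale $G$ begins to look linear, and a finite-difference Jacobian costs $n$ evaluations. Our proof has three parts.

1. The solution map $a\mapsto x^*$ is nearly linear, in Gaussian mean square, at most scales. This adapts the quantitative differentiation of Dorronsoro [5], in the heat-flow form of Hytönen and Naor [8].
2. A reflection coupling transfers this property from the solution map to $G$, with no loss in the dimension.
3. The approximating matrices can be followed by a sequence of small variation in the nuclear norm. Broyden's update [2] learns such a sequence at small cost.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|_*$ is the sum of the singular values. Logarithms have base 2. The letter $C$ denotes absolute constants, which may change from line to line.

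## 2 Algorithm and global convergence

The map $G$ is Lipschitz continuous with modulus 2, and nonexpansiveness of $T$ is equivalent to
$$(G(x)-G(y))^T(x-y)\ge\tfrac12\|G(x)-G(y)\|^2.\tag{2.1}$$
We call $x\mapsto x-\frac12G(x)$ an *averaged step*. As in [4, 17], the size of the residual decides whether a quasi-Newton step is kept. If it is not kept, averaged steps are used.

Our estimates control $G$ only at most points near $x^*$, and the iterates need not be among them. We therefore use Gaussian smoothing (compare [14]) in the form
$$G^r(x):=\tfrac12\big(G(x+r\xi)+G(x-r\xi)\big),$$
where a new independent standard normal vector $\xi\in\Re^n$ is drawn at each use.

For $\theta>0$, let $\Pi_\theta(X)$ be the matrix obtained from $X$ by lowering to $\theta$ every singular value that exceeds $\theta$. This is the projection, in the Frobenius norm, onto the convex set $\{X\mid\|X\|\le\theta\}$.

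The *level* of a point $x$ with $0<\|G(x)\|\le1$ is the integer $\ell\ge0$ such that $2^{-\ell-1}<\|G(x)\|\le2^{-\ell}$. For $m=1,2,4,8,\ldots$, the levels $m,\ldots,2m-1$ form *epoch* $m$.

**Algorithm 2.1** *Choose $z\in\Re^n$ and numbers $1\le\lambda_0\le\lambda_1\le\cdots$ with $\lambda_{\ell+1}\le\frac32\lambda_\ell$. Put $r_\ell:=\lambda_\ell2^{-\ell}$. Take averaged steps from $z$ until a point $x_0$ with $\|G(x_0)\|\le1$ is found. Let $B_0:=I$ and $k:=0$.*

1. *Let $v_k:=G(x_k)$, and stop if $v_k=0$. Let $\ell$ be the level of $x_k$ and $r:=r_\ell$. If $x_k$ is the first iterate of an epoch, reset $B_k:=I$.*

2. *Let $g_k:=G^r(x_k)$.*

3. *If $B_k$ is nonsingular, let $s_k:=-\tau_kB_k^{-1}g_k$, where $\tau_k$ is the largest number in $(0,1]$ for which $\|s_k\|\le2r$. Otherwise let $\tau_k:=0$, and let $s_k$ be a null vector of $B_k$ of length $2r$, selected by a fixed measurable rule.*

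4. *Let $y_k:=G^r(x_k+s_k)-g_k$, $\Delta_k:=\max\{\|s_k\|,\|v_k\|\}$ and*
$$B_{k+1}:=\Pi_4\Big(B_k+\frac{(y_k-B_ks_k)s_k^T}{\Delta_k^2}\Big).$$

5. *If $\|G(x_k+s_k)\|\le2^{-\ell-1}$, let $x_{k+1}:=x_k+s_k$. Otherwise take averaged steps from $x_k$ until a point $x_{k+1}$ with $\|G(x_{k+1})\|\le2^{-\ell-1}$ is found. Increase $k$ by one and go to step 1.*

An iteration uses five evaluations of $T$, plus one for each averaged step. Each level is visited at most once, and $r_{\ell+1}\le\frac34r_\ell$. Moreover,
$$B_ks_k=-\tau_kg_k,\qquad\text{and}\qquad\tau_k=1\ \text{ if }\ \|s_k\|<2r.\tag{2.2}$$
We write $N_L$ for the total number of evaluations used to produce the first iterate with $\|G(x_k)\|\le2^{-L}$.

The first proposition bounds the work spent on averaged steps.

**Proposition 2.1** *Let $x^*$ solve (1.3). Averaged steps started at $x$ do not increase the distance to $x^*$, and at most $4\|x-x^*\|^2/\delta^2$ of them are needed to reach a residual of norm at most $\delta$. If $T$ has Lipschitz modulus $1-1/\kappa$, each step multiplies the norm of the residual by at most $1-1/(2\kappa)$.*

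**Proof:** Let $x_+=x-\frac12G(x)$. By (2.1),
$$\|x_+-x^*\|^2\le\|x-x^*\|^2-\tfrac14\|G(x)\|^2,$$
which gives the first assertion. The second follows from $G(x_+)=\frac12G(x)+T(x)-T(x_+)$. ∎

The next proposition shows that one mean square estimate controls $G^r$ at every point near $x^*$.

**Proposition 2.2** *Let $x^*$ solve (1.3), let $\|J\|\le2$, and put*
$$\beta(r,J):=r^{-1}\big(\mathbb E_\xi\|G(x^*+r\xi)-rJ\xi\|^2\big)^{1/2}.$$
*If $\|x-x^*\|\le3r$, then, with $\beta=\beta(r,J)$,*
$$\mathbb E_\xi\|G^r(x)-J(x-x^*)\|^2\le Cr^2(\beta+\beta^2).$$

**Proof:** The function $\psi(\xi)=r^{-1}\|G(x^*+r\xi)-rJ\xi\|$ has Lipschitz modulus 4. The Gaussian Poincaré inequality $\operatorname{Var}\phi\le\mathbb E\|\nabla\phi\|^2$, applied to $\phi=\psi^2$, gives $\mathbb E\psi^4\le\beta^4+64\beta^2$. Let $h=(x-x^*)/r$. By the Cauchy-Schwarz inequality,
$$\mathbb E\psi^2(h\pm\xi)=\mathbb E\big[\psi^2(\xi)e^{h^T\xi-\|h\|^2/2}\big]\le e^{\|h\|^2/2}(\mathbb E\psi^4)^{1/2}\le e^{9/2}(\beta^2+8\beta).$$
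Finally, $\|G^r(x)-J(x-x^*)\|\le\frac r2(\psi(h+\xi)+\psi(h-\xi))$. ∎

**Theorem 2.1** *Suppose that $T$ is nonexpansive and (1.3) has a solution. For every outcome of the random draws, Algorithm 2.1 either stops at a solution or generates a sequence converging to one.*

**Proof:** Every step is finite by Proposition 2.1. For each solution $x^*$, an iteration at level $\ell$ satisfies
$$\|x_{k+1}-x^*\|\le\|x_k-x^*\|+2r_\ell.\tag{2.3}$$
Since $\sum r_\ell<\infty$, the sequence $\{x_k\}$ is bounded and $\|x_k-x^*\|$ converges. Since $\|G(x_k)\|\le2^{-k}$, every accumulation point is a solution. Taking $x^*$ to be such a point gives $x_k\to x^*$. ∎

## 3 Superlinear convergence

We first fix $a$ and bound the work in one epoch. Given an integer $j\ge1$, call iteration $k$ *fast* if $\|G(x_k+s_k)\|\le2^{-j}\|v_k\|$, and *slow* otherwise. A fast iteration uses five evaluations and raises the level by at least $j$. Hence the fast iterations of epoch $m$ use at most
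$$5(m/j+1)\tag{3.1}$$
evaluations.

The following lemma counts the slow iterations. It uses the Frobenius norm argument of Broyden, Dennis and Moré [3], with a moving comparison matrix as in online learning [19]; see also [9].

**Lemma 3.1** *Let $x^*$ solve (1.3). Suppose that $1\le\kappa\le\lambda_m$ and*
$$\|x-x^*\|\le\kappa\|G(x)\|\quad\text{whenever }\|G(x)\|\le2^{-m}.\tag{3.2}$$
*For $m\le\ell<2m$, let $J_\ell$ and $A_\ell$ be matrices with $\|J_\ell\|\le2$, $\|J_\ell^{-1}\|\le\kappa$ and $\|A_\ell\|\le4$. Put $A_{m-1}=I$, $\beta_\ell=\beta(r_\ell,J_\ell)$ and*
$$\Theta_m:=\sum_{\ell=m}^{2m-1}\big(\beta_\ell+\beta_\ell^2+\|J_\ell-A_\ell\|^2+\|A_\ell-A_{\ell-1}\|_*\big).$$
*Then the expected number of slow iterations in epoch $m$ is at most $C4^j\kappa^4\lambda_{2m}^2\Theta_m$.*

**Proof:** Consider an iteration $k$ at a level $\ell$ of the epoch. Write $J=J_\ell$, $A=A_\ell$, $r=r_\ell$ and $e=x_k-x^*$. Define
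$$w=g_k-Je,\qquad w'=g_k+y_k-J(e+s_k),$$
$$\alpha_k=\frac{\|w\|+\|w'\|}{\|v_k\|}+\|J-A\|,\qquad\gamma_k=\frac{\|(B_k-A)s_k\|}{\Delta_k}.$$
We have $\|e\|\le\kappa\|v_k\|\le r$, $\|e+s_k\|\le3r$ and $r\le2\lambda_{2m}\|v_k\|$. Each normal vector is drawn after the point at which it is used has been determined. Thus Proposition 2.2 applies conditionally to both $w$ and $w'$. As no level is visited twice, summation over the epoch gives
$$\mathbb E\sum_k\alpha_k^2\le C\lambda_{2m}^2\Theta_m.\tag{3.3}$$

Let $b=(B_k-A)s_k$ and $b'=y_k-As_k=w'-w+(J-A)s_k$, so that $\|b'\|\le\alpha_k\Delta_k$. Since $\Pi_4(A)=A$ and $\|s_k\|\le\Delta_k$,
$$\begin{aligned}\|B_{k+1}-A\|_F^2&\le\|B_k-A\|_F^2+\frac{2(b'-b)^Tb+\|b'-b\|^2}{\Delta_k^2}\\&\le\|B_k-A\|_F^2+\alpha_k^2-\gamma_k^2.\end{aligned}$$
Also, whenever $\|B\|\le4$,
$$\|B-A_\ell\|_F^2-\|B-A_{\ell-1}\|_F^2=\langle A_{\ell-1}-A_\ell,\,2B-A_\ell-A_{\ell-1}\rangle\le16\|A_\ell-A_{\ell-1}\|_*.$$
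The epoch starts with $B=I=A_{m-1}$. Adding these inequalities yields
$$\sum_k\gamma_k^2\le\sum_k\alpha_k^2+16\Theta_m.\tag{3.4}$$

By (2.2), $J(\tau_ke+s_k)=-\tau_kw+(J-B_k)s_k$, and therefore
$$\|\tau_ke+s_k\|\le\kappa(\alpha_k+\gamma_k)\Delta_k.$$
Suppose that $\alpha_k+\gamma_k\le2^{-j}/(4\kappa^2)$. Then $\Delta_k\le\kappa\|v_k\|+\Delta_k/8$, so $\Delta_k<2\kappa\|v_k\|\le2r$. It follows that $\tau_k=1$ and
$$\|G(x_k+s_k)\|\le2\|e+s_k\|\le4\kappa^2(\alpha_k+\gamma_k)\|v_k\|\le2^{-j}\|v_k\|.$$
So there are at most $16\cdot4^j\kappa^4\sum_k(\alpha_k+\gamma_k)^2$ slow iterations. Now apply (3.3) and (3.4). ∎

We next construct $J_\ell$ and $A_\ell$. In the following two lemmas, $u:\Re^n\to\Re^n$ is any map with Lipschitz modulus $\kappa\ge1$, and we set $u'=0$ where $u$ is not differentiable. The vector $a$ has a density $\pi$ satisfying (1.5), and $\zeta$ is an independent standard normal vector. Let $\hat V$ be the unitary Fourier transform of $V=\sqrt\pi\,u'$, so that $\int\|\hat V\|_F^2=\mathbb E\|u'(a)\|_F^2$. For $t>0$ define
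$$U_t(x):=\mathbb E\,u'(x+t\zeta),\qquad\rho(t):=\kappa^2n^2t/\sigma,$$
$$q(t):=\rho(t)+\int\min\Big\{t\|\omega\|,\frac1{t\|\omega\|}\Big\}\|\hat V(\omega)\|_F^2\,d\omega.$$

**Lemma 3.2** *For every $t>0$,*
$$\mathbb E\|u(a+t\zeta)-u(a)-tU_t(a)\zeta\|^2\le Ct^2q(t),\tag{3.5}$$
$$\mathbb E\|U_t(a+t\zeta)-U_t(a)\|_F^2\le Cq(t).\tag{3.6}$$
*Furthermore, every Borel function $W:\Re^n\to\Re^{n\times n}$ with $\|W\|\le2$ satisfies*
$$\mathbb E\|(W(a+t\zeta)-W(a))\zeta\|^2\le C\,\mathbb E\|W(a+t\zeta)-W(a)\|_F^2+C\rho(t).\tag{3.7}$$

**Proof:** Put $\phi=\sqrt\pi$. By (1.5), $\int(\phi(x+h)-\phi(x))^2dx\le\|h\|/\sigma$. For a matrix function $W$ with $\|W\|\le2\kappa$, the difference $E_h(x)=\phi(x)W(x+h)-(\phi W)(x+h)$ therefore satisfies
$$\int\big(\|E_h(x)\|_F^2+\|E_h(x)\zeta\|^2\big)dx\le4\kappa^2(n+\|\zeta\|^2)\|h\|/\sigma.\tag{3.8}$$
All shifts used below obey $\|h\|\le t(\|\zeta\|+\|\zeta'\|)$, where $\zeta'$ is the independent normal vector in the definition of $U_t$. The expectation of (3.8) is then at most $C\rho(t)$. We may thus move $\phi$ inside these translations, or averages of them, with mean square error at most $C\rho(t)$. After doing so, we apply Plancherel's theorem.

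Fix a frequency $\omega\ne0$. Put $s=t\|\omega\|$, $\bar\omega=\omega/\|\omega\|$ and $Z=\bar\omega^T\zeta$. The vector $\zeta-Z\bar\omega$ is centered and independent of $Z$. Hence, for any complex matrix $X$ and bounded scalar function $\chi$,
$$\mathbb E\|\chi(Z)X\zeta\|^2=\mathbb E[Z^2|\chi|^2]\,\|X\bar\omega\|^2+\mathbb E|\chi|^2\,\big(\|X\|_F^2-\|X\bar\omega\|^2\big).\tag{3.9}$$

For (3.5), note that $u(a+t\zeta)-u(a)=t\int_0^1u'(a+\theta t\zeta)\zeta\,d\theta$ almost surely. After division by $t$, the Fourier transform to be estimated is $\chi(Z)\hat V(\omega)\zeta$, where
$$\chi(Z)=\int_0^1e^{i\theta sZ}d\theta-e^{-s^2/2}.$$
We have $|\chi|\le s|Z|+s^2/2$ and $|\chi|\le\min\{1,2/(s|Z|)\}+e^{-s^2/2}$. Using the first bound for $s\le1$ and the second for $s>1$, we get
$$\mathbb E[(1+Z^2)|\chi|^2]\le C\min\{s,1/s\}.$$
Together with (3.9), this proves (3.5).

For (3.6), the transform is $(e^{isZ}-1)e^{-s^2/2}\hat V(\omega)$. The scalar factor has mean square at most $s^2e^{-s^2}\le C\min\{s,1/s\}$.

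For (3.7), take $X=\widehat{\phi W}(\omega)$ and $\chi(Z)=e^{isZ}-1$. Then
$$\mathbb E|\chi|^2=2(1-e^{-s^2/2}),\qquad\mathbb E[Z^2|\chi|^2]=\mathbb E|\chi|^2+2s^2e^{-s^2/2}\le3\,\mathbb E|\chi|^2.$$
So (3.9) is at most $3\,\mathbb E\|\chi(Z)X\|_F^2$. Integrate over $\omega$, and use (3.8) again to move $\phi$ back outside the translation. ∎

The matrices $U_t(a)$ vary with $t$, and Lemma 3.1 charges for variation in the nuclear norm. We replace them by a sequence that moves only when it must. This is a matrix version of the play operator from the theory of hysteresis.

**Lemma 3.3** *Let $m\ge\Lambda:=1+\mathbb E\|u'(a)\|_F^2$. Let $t_m,\ldots,t_{2m-1}>0$ satisfy $t_{\ell+1}\le\frac34t_\ell$ and $\rho(t_m)\le1$. Then*
$$\sum_{\ell=m}^{2m-1}q(t_\ell)\le8\Lambda.\tag{3.10}$$
*Moreover, there are matrices $Y_m,\ldots,Y_{2m-1}$, depending on $a$ and on an independent Brownian motion, each within spectral distance $1/4$ of the closed convex hull of the values of $u'$, such that, with $Y_{m-1}=0$,*
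$$\mathbb E\sum_{\ell=m}^{2m-1}\big(\|Y_\ell-U_{t_\ell}(a)\|^2+\|Y_\ell-Y_{\ell-1}\|_*\big)\le C\Lambda^{1/3}m^{2/3}.\tag{3.11}$$

**Proof:** Comparison with geometric series gives $\sum\rho(t_\ell)\le4$ and $\sum\min\{t_\ell\|\omega\|,1/(t_\ell\|\omega\|)\}\le8$. This proves (3.10).

Let $\Gamma$ be a standard Brownian motion in $\Re^n$, and put
$$b_\ell=a+\Gamma(t_\ell^2),\qquad M_\ell=\mathbb E[u'(a)\mid b_m,\ldots,b_\ell],\qquad M_{m-1}=0.$$
Then $M_m,\ldots,M_{2m-1}$ is a martingale, and $\sum\mathbb E\|M_\ell-M_{\ell-1}\|_F^2\le\Lambda$.

Write $t=t_\ell$. By independence of the Brownian increments, $M_\ell=M(b_\ell)$, where
$$M(b)=\frac{\mathbb E[\pi(b-t\zeta)u'(b-t\zeta)]}{\pi_t(b)},\qquad\pi_t(b)=\mathbb E\,\pi(b-t\zeta).$$
Here $\pi_t$ is the density of $b_\ell$, and
$$\pi_t(b)(M(b)-U_t(b))=\mathbb E\big[(\pi(b-t\zeta)-\pi(b))(u'(b-t\zeta)-U_t(b))\big].$$
Integration over $b$ and (1.5) give $\mathbb E\|M_\ell-U_t(b_\ell)\|\le2\kappa t\sqrt n/\sigma$. This norm never exceeds $2\kappa$, so its mean square is at most $4\rho(t)$. By (3.6),
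$$\mathbb E\|M_\ell-U_{t_\ell}(a)\|^2\le Cq(t_\ell).\tag{3.12}$$

Let $\theta=\frac14(\Lambda/m)^{1/3}$ and $X_{m-1}=0$. Define
$$\tilde X_\ell=X_{\ell-1}+M_\ell-M_{\ell-1},\qquad X_\ell=\Pi_\theta(\tilde X_\ell),\qquad Y_\ell=M_\ell-X_\ell.$$
Then $\|Y_\ell-M_\ell\|\le\theta\le\frac14$ and $Y_\ell-Y_{\ell-1}=\tilde X_\ell-X_\ell$. Applying $s^2-\theta^2\ge2\theta(s-\theta)$ to each singular value $s>\theta$ of $\tilde X_\ell$, we obtain
$$2\theta\|Y_\ell-Y_{\ell-1}\|_*\le\|\tilde X_\ell\|_F^2-\|X_\ell\|_F^2.$$
The martingale property gives
$$\mathbb E\|\tilde X_\ell\|_F^2=\mathbb E\|X_{\ell-1}\|_F^2+\mathbb E\|M_\ell-M_{\ell-1}\|_F^2.$$
Summing, we find $\mathbb E\sum\|Y_\ell-Y_{\ell-1}\|_*\le\Lambda/(2\theta)$. By (3.10) and (3.12), the left side of (3.11) is at most $C(m\theta^2+\Lambda+\Lambda/\theta)\le C\Lambda^{1/3}m^{2/3}$. ∎

Now let $T$ have Lipschitz modulus $1-1/\kappa$. The density of $x^*$ contains the factor $\det(I-T')$ and need not satisfy (1.5). We therefore apply the last two lemmas to the solution map. Put
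$$S=(I-T)^{-1},\qquad u=S-I=T\circ S,$$
so that $x^*=S(a)$. Both $S$ and $u$ have Lipschitz modulus $\kappa$, and the chain rule gives
$$\mathbb E\|u'(a)\|_F^2\le\kappa^2d.\tag{3.13}$$
By (2.1), every $X$ in the closed convex hull of the values of $u'$ satisfies
$$h^T(I+X)h\ge\tfrac12\|h\|^2\ \text{ for all }h,\qquad\|I+X\|\le\kappa.\tag{3.14}$$

A linear approximation of $S$ along isotropic increments gives one of $G$ only along anisotropic increments, which the algorithm cannot sample. The next lemma removes this difficulty.

**Lemma 3.4** *In this setting, let $r>0$, $t=2r$ and $J(x)=(I+U_t(x))^{-1}$. Then*
$$\mathbb E\,\beta(r,J(a))^2\le Cq(t).$$

**Proof:** By (3.14), $\|J(x)\|\le2$. So $K(x)=(I-J(x)^TJ(x)/16)^{1/2}$ has eigenvalues in $[\sqrt3/2,1]$. Let $\eta$ be another independent standard normal vector, and define
$$b=a+t\zeta,\qquad w=\tfrac14J(b)^T\zeta+K(b)\eta,\qquad\tilde\zeta=\zeta-\tfrac12J(b)w,$$
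$$\tilde a=b-t\tilde\zeta=a+rJ(b)w.$$
The $2n\times n$ matrix $Q$ with blocks $\frac14J(b)$ and $K(b)$ has orthonormal columns, and $w=Q^T(\zeta,\eta)$. The vector $\tilde\zeta$ is the first block of the reflected vector $(I-2QQ^T)(\zeta,\eta)$.

Put $R(b,h)=u(b+h)-u(b)-U_t(b)h$. Then
$$e:=S(\tilde a)-x^*-rw=u(\tilde a)-u(a)-U_t(b)(\tilde a-a)=R(b,-t\tilde\zeta)-R(b,-t\zeta).$$
Given $(\zeta,\eta)$, the vector $b$ has density $\pi(b-t\zeta)$. Suppose for a moment that this density is replaced by $\pi(b)$, with $a=b-t\zeta$. Then $(\zeta,\eta)$ is standard normal given $b$, and so is its reflection. In that case (3.5) bounds the mean square of both remainders by $Ct^2q(t)$.

Since $\|e\|^2\le16\kappa^2r^2(\|\zeta\|^2+\|\eta\|^2)$, condition (1.5) shows that this replacement changes $\mathbb E\|e\|^2$ by at most
$$16\kappa^2r^2\,\mathbb E\big[(\|\zeta\|^2+\|\eta\|^2)\,t\|\zeta\|/\sigma\big]\le Cr^2\rho(t).$$
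Under the original distribution we thus have
$$\mathbb E\|e\|^2\le Cr^2q(t).\tag{3.15}$$

Next put $\xi=\frac14J(a)^T\zeta+K(a)\eta$, which is standard normal given $a$. Since $G(S(\tilde a))=\tilde a-a=rJ(b)w$,
$$\|G(x^*+r\xi)-rJ(a)\xi\|\le2\|e\|+2r\|w-\xi\|+r\|J(b)w-J(a)\xi\|.\tag{3.16}$$
Each of the last two differences has the form
$$(W_1(b)-W_1(a))\zeta+(W_2(b)-W_2(a))\eta,$$
where $(W_1,W_2)$ is $(J^T/4,K)$ or $(JJ^T/4,JK)$. These four functions have spectral norm at most 2. We claim that each satisfies
$$\|W(b)-W(a)\|_F\le C\|U_t(b)-U_t(a)\|_F.\tag{3.17}$$
For $J$, this follows from $J(b)-J(a)=J(b)(U_t(a)-U_t(b))J(a)$. For $K$, put $X=K(b)-K(a)$ and take the inner product of $K(b)X+XK(a)=K(b)^2-K(a)^2$ with $X$. This gives $\sqrt3\|X\|_F\le\|K(b)^2-K(a)^2\|_F$. Since (3.17) is preserved under products of functions bounded by 2, the claim follows.

The terms containing $\zeta$ have mean square at most $Cq(t)$, by (3.7), (3.17) and (3.6). The same holds for those containing $\eta$, because $\eta$ is independent of $(a,b)$. Now square (3.16), take expectations and use (3.15). ∎

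We can now prove the main result.

**Theorem 3.1** *Suppose that $T$ has Lipschitz modulus $1-1/\kappa$ with $\kappa\ge1$, and that $a$ has a density satisfying (1.5). Let $d$ be given by (1.6), and put $D=\kappa^{23}(1+d)$. Then Algorithm 2.1 with $\lambda_\ell\equiv\kappa$ satisfies, for every integer $L\ge1$,*
$$\mathbb EN_L\le\frac{CL}{\log(2+L/D)}+C\kappa\Big(\min\{L,D\}+\log\frac{2n}\sigma+\mathbb E\log(2+\|G(z)\|)\Big).\tag{3.18}$$
*In particular, with a constant $C_\kappa$ depending only on $\kappa$,*
$$\mathbb EN_L\le C_\kappa\Big(\frac L{\log(2+L/(1+d))}+\log\frac{2n}\sigma+\mathbb E\log(2+\|G(z)\|)\Big).\tag{3.19}$$

**Proof:** By Proposition 2.1, finding $x_0$ costs at most $C\kappa\log(2+\|G(z)\|)$ evaluations, and each iteration costs at most $8\kappa$. Put
$$m_0=\max\{2D,\ \log(2\kappa^3n^2/\sigma)\}.$$
The cost of $x_0$ and of all levels below $\min\{L,2m_0\}$ is covered by the second term of (3.18). Every other level below $L$ lies in an epoch $m$ with $m_0\le m<L$.

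Fix such an epoch and put $t_\ell=2r_\ell$. Then $\rho(t_m)\le1$, and $\Lambda\le\kappa^2(1+d)\le m$ by (3.13). So Lemma 3.3 applies. Define
$$J_\ell=(I+U_{t_\ell}(a))^{-1},\qquad A_\ell=(I+Y_\ell)^{-1}.$$
By (3.14), $\|J_\ell\|\le2$, $\|J_\ell^{-1}\|\le\kappa$ and $\|A_\ell\|\le4$. Also $A_{m-1}=I$, and
$$\|J_\ell-A_\ell\|\le8\|Y_\ell-U_{t_\ell}(a)\|,\qquad\|A_\ell-A_{\ell-1}\|_*\le16\|Y_\ell-Y_{\ell-1}\|_*.$$
Lemma 3.4 and (3.10) give $\mathbb E\sum\beta_\ell^2\le C\Lambda$, and hence $\mathbb E\sum\beta_\ell\le C\sqrt{m\Lambda}$. Combining these bounds with (3.11), we obtain
$$\mathbb E\Theta_m\le C\Lambda^{1/3}m^{2/3}.$$

The error bound (3.2) holds for all $x$. Apply Lemma 3.1 conditionally on $a$ and the Brownian motion, which are independent of the draws made by the algorithm. Together with (3.1), this bounds the expected cost of the epoch by
$$5(m/j+1)+C4^j\kappa^7\Lambda^{1/3}m^{2/3}\le5(m/j+1)+C4^jm(D/m)^{1/3}.$$
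For $j=\lceil\frac1{12}\log(m/D)\rceil$, the right side is at most $Cm/\log(2+m/D)$. Moreover,
$$\log(2+L/D)\le(1+\log(L/m))\log(2+m/D),$$
and the sum of $m(1+\log(L/m))$ over the powers of two $m<L$ is at most $CL$. This proves (3.18).

Finally, $\min\{L,D\}\le CL/\log(2+L/D)$, and replacing $D$ by $1+d$ changes the logarithm by a factor bounded in terms of $\kappa$. This gives (3.19). ∎

**Corollary 3.1** *Suppose that $a=c/\mu$ has a density satisfying (1.5). Consider either of the following cases.*

*(i) $f$ is strongly convex with modulus $\nu$, $T=p$, and $\kappa=1+\mu/\nu$.*

*(ii) $f=h+g$, where $h$ is strongly convex with modulus $\nu$ and has a $\mu$-Lipschitz gradient, and $g$ is closed, proper and convex. Here $p$ is the proximal map of $g$, $T=(I-\nabla h/\mu)\circ p$, and $\kappa=\mu/\nu$.*

*Then Theorem 3.1 applies with $d\le\mathbb E\operatorname{rank}p'(x^*)$. If $\|G(x_k)\|\le2^{-L}$, then $p(x_k)$ is within $\kappa2^{-L}$ of the minimizer of (1.1). If $g$ in (ii) is a positive multiple of the $\ell_1$-norm, then $d$ is at most the expected number of nonzero components of that minimizer.*

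**Proof:** In both cases $T$ has Lipschitz modulus $1-1/\kappa$, and $G(x^*)=0$ implies $c\in\partial f(p(x^*))$. Since $x^*$ has a density, $p$ and $T$ are almost surely differentiable there. From $\|T(x)-T(y)\|\le\|p(x)-p(y)\|\le\|x-y\|$ we get
$$\|T'(x^*)\|_F^2\le\|p'(x^*)\|_F^2\le\operatorname{rank}p'(x^*).$$
For soft thresholding, this rank is almost surely the number of nonzero components of $p(x^*)$. The distance estimate follows from (3.2). ∎

When $T$ is not known to be a contraction, a slowly increasing sequence $\lambda_\ell$ gives an asymptotic bound with a universal constant.

**Theorem 3.2** *Let $T$ be any nonexpansive map, and let $\lambda_\ell=\log(\ell+3)$. For Lebesgue almost every $a$ for which (1.3) is solvable, the solution is unique and, for every starting point,*
$$\limsup_{L\to\infty}\frac{N_L\log L}{L}\le100\quad\text{with probability one.}$$
*In particular, convergence is R-superlinear with respect to the number of evaluations.*

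**Proof:** Apply Lemmas 3.2 and 3.3 with $u=T$, $t_\ell=r_\ell$ and the standard normal density, and call the random point $x$. Here $\Lambda\le n+1$. Regard $x$ as a solution of (1.3) for the data $x-T(x)$, and put
$$J_\ell=I-U_{r_\ell}(x),\qquad A_\ell=I-Y_\ell.$$
Then $\|J_\ell\|\le2$ and $\|A_\ell\|\le4$. By (3.5), (3.10) and (3.11), $\mathbb E\Theta_m=O(m^{2/3})$. Thus $\sum m^{-3/4}\mathbb E\Theta_m$ converges when $m$ runs over the large powers of two. For almost every $x$, it follows that
$$\mathbb E[\Theta_m\mid x]=O(m^{3/4}).\tag{3.20}$$

Let $\Omega$ be the set of points at which (3.20) fails, or $T$ is not differentiable, or $I-T'$ is singular. A Lipschitz map of $\Re^n$ into itself sends null sets to null sets, and its critical values form a null set by the area formula [6]. So $(I-T)(\Omega)$ is null. Fix $a$ outside this set and a solution $x^*$. Then $x^*\notin\Omega$.

There are $\delta,\theta>0$ such that $\|G(y)\|\ge\theta\|y-x^*\|$ for $\|y-x^*\|\le\delta$. If $\|x-x^*\|>\delta$, let $y$ be the point of the segment $[x^*,x]$ at distance $\delta$ from $x^*$. By (2.1),
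$$\delta\|G(x)\|\ge G(x)^T(y-x^*)\ge G(y)^T(y-x^*)\ge\tfrac12\theta^2\delta^2.$$
This proves uniqueness, and it gives (3.2) for $\kappa\ge1/\theta$ and large $m$. Gaussian integration by parts and dominated convergence give
$$U_r(x^*)=r^{-1}\mathbb E[(T(x^*+r\zeta)-T(x^*))\zeta^T]\to T'(x^*)\quad\text{as }r\to0.$$
Since $\lambda_m\to\infty$, all hypotheses of Lemma 3.1 hold for some fixed $\kappa$ and all large $m$. By Proposition 2.1, an iteration in such an epoch costs at most $5+16\kappa^2$ evaluations.

Take $j=\lceil\frac1{10}\log m\rceil$. By Lemma 3.1 and (3.20), the slow iterations of epoch $m$ have expected cost $O(m^{0.95}\log^2m)$. By Markov's inequality and the Borel-Cantelli lemma, their cost is $O(m^{0.96})$ with probability one. Adding (3.1), the epoch costs at most $(50+o(1))m/\log m$. Summation over the powers of two below $L$ completes the proof. ∎

## 4 A lower bound

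In this section a *method* is any procedure, possibly randomized, that knows $a$ and evaluates $T$ at adaptively chosen points $z_1,z_2,\ldots$. Its *cost* is the first index $k$ with $\|G(z_k)\|\le2^{-L}$.

**Theorem 4.1** *Let $d\ge1$, $L\ge3$ and $n\ge20L$, and let $a$ be standard normal. For every method there is a linear map $T$, with $\|T\|\le1/20$ and $\|T\|_F^2\le d$, on which the expected cost is at least $L/(C\log(2+L/d))$.*

**Proof:** We may take $n=20L$, since $T$ can be extended by zero to any further coordinates. Let $T=\theta O$, where $\theta=\min\{1/20,\sqrt{d/n}\}$ and $O$ is a uniformly distributed orthogonal matrix independent of $a$. It suffices to prove the bound on average over $O$.

Let $V_k$ be the span of $z_1,\ldots,z_k$, and let $\delta_k=\operatorname{dist}(x^*,V_k)$. Fix $0\le k<L$. Condition on $a$, the random choices of the method, and the first $k$ answers. Let $P$ be the orthogonal projection onto $V_k$. Then $z_{k+1}$, $R=(I-\theta OP)^{-1}$ and $w_0=(I-P)Ra$ are determined. The vector $w=(I-P)x^*$ has norm $\delta_k$ and satisfies
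$$w=w_0+\theta(I-P)ROw.$$
Since $\theta\|R\|\le1/19$ and $\|R-I\|\le1/19$,
$$\|w-w_0\|\le\delta_k/19,\qquad\|ROw-Ow_0\|\le2\delta_k/19.$$
Let $Q$ be the orthogonal projection onto $(V_{k+1}+OV_k+\operatorname{span}\{w_0\})^\perp$, which is also determined. Then
$$\delta_{k+1}\ge\|Qx^*\|=\theta\|QROw\|\ge\theta\big(\|QOw_0\|-2\delta_k/19\big).\tag{4.1}$$

If $w_0=0$, then $\delta_k=0$. Otherwise, by invariance of the distribution of $O$, the vector $Ow_0/\|w_0\|$ is conditionally uniform on the unit sphere of $(OV_k)^\perp$. This space has dimension $n'\ge19L$, and the range of $Q$ has codimension at most $L+1$ in it. Thus $1-\|QOw_0\|^2/\|w_0\|^2$ is zero or a beta variable, with mean at most $1/4$ and variance at most $1/(2n')$. By Chebyshev's inequality, $\|QOw_0\|\ge\|w_0\|/2\ge9\delta_k/19$ except with probability $2/(19L)$. Outside this exceptional event, (4.1) gives $\delta_{k+1}\ge\theta\delta_k/3$.

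With probability at least $1/2$, this inequality holds for every $k<L$ and also $\|a\|\ge1$. Then, for $1\le k\le L$,
$$\|G(z_k)\|\ge(1-\theta)\delta_k\ge\frac{1-\theta}{1+\theta}\Big(\frac\theta3\Big)^k\ge\frac12\Big(\frac\theta3\Big)^k.$$
The cost is therefore at least $(L-1)/\log(3/\theta)$. Since $\log(3/\theta)\le C\log(2+L/d)$, the result follows. ∎

**Corollary 4.1** *Fix $\kappa\ge2$. Let $d\ge1$, $L\ge3$ and $20L\le n\le2^{L/\log L}$, and let $a$ be standard normal. Consider the maps $T$ with $T(0)=0$, Lipschitz modulus $1-1/\kappa$ and $\mathbb E\|T'(x^*)\|_F^2\le d$. The least expected cost that a method can guarantee on this class is*
$$\frac L{\log(2+L/d)}$$
*up to factors depending only on $\kappa$. The same is true for the subclass of linear maps, and Algorithm 2.1 attains this order.*

**Proof:** Combine Theorem 4.1 with (3.19) for $z=0$ and $\sigma=1$. The last two terms of (3.19) are $O(\log n)=O(L/\log L)$. ∎

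## 5 Concluding remarks

The superlinear results in [4, 7, 12, 17] assume regularity of $G$ at the solution, and the explicit rates in [9, 10, 11, 15] assume regularity of its derivative. We have replaced these hypotheses by randomness of the data. For a fixed contraction factor, and in the range of Corollary 4.1, arbitrary nondifferentiable maps then have the same order of complexity as linear maps. Apart from a logarithmic term, the dimension enters only through $d$, which involves the Jacobian at the solution alone.

The results have several limits. They count exact evaluations of $T$, and do not include the inner cutting-plane work used in [4] to approximate a proximal point. They give R-superlinear rather than Q-superlinear convergence. The power of $\kappa$ in Theorem 3.1 has not been optimized, and it is too large to predict practical performance. We do not know the best dependence on $\kappa$, or whether a bound like (3.18) holds when $T$ is only nonexpansive.

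## References

[1] W. Bian and Z. Li, "A nonmonotone globalization framework for Anderson acceleration for contractive and nonexpansive fixed point problems", arXiv:2609.28950 (2026).

[2] C. G. Broyden, "A class of methods for solving nonlinear simultaneous equations", *Mathematics of Computation* 19 (1965) 577-593.

[3] C. G. Broyden, J. E. Dennis, Jr. and J. J. Moré, "On the local and superlinear convergence of quasi-Newton methods", *Journal of the Institute of Mathematics and its Applications* 12 (1973) 223-245.

[4] X. Chen and M. Fukushima, "Proximal quasi-Newton methods for nondifferentiable convex optimization", preprint (September 1995); revised version in *Mathematical Programming* 85 (1999) 313-334.

[5] J. R. Dorronsoro, "A characterization of potential spaces", *Proceedings of the American Mathematical Society* 95 (1985) 21-31.

[6] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions* (CRC Press, Boca Raton, 1992).

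[7] A. Griewank, "The global convergence of partitioned BFGS on problems with convex decompositions and Lipschitzian gradients", *Mathematical Programming* 50 (1991) 141-175.

[8] T. Hytönen and A. Naor, "Heat flow and quantitative differentiation", *Journal of the European Mathematical Society* 21 (2019) 3415-3466.

[9] R. Jiang, Q. Jin and A. Mokhtari, "Online learning guided curvature approximation: A quasi-Newton method with global non-asymptotic superlinear convergence", Proceedings of the 36th Conference on Learning Theory (2023).

[10] Q. Jin, R. Jiang and A. Mokhtari, "Non-asymptotic global convergence analysis of BFGS with the Armijo-Wolfe line search", arXiv:2404.16731 (2024).

[11] D. Lin, H. Ye and Z. Zhang, "Explicit superlinear convergence rates of Broyden's methods in nonlinear equations", arXiv:2109.01974 (2021).

[12] R. Mifflin, D. Sun and L. Qi, "Quasi-Newton bundle-type methods for nondifferentiable convex optimization", *SIAM Journal on Optimization* 8 (1998) 583-603.

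[13] I. Moret, "A note on the superlinear convergence of GMRES", *SIAM Journal on Numerical Analysis* 34 (1997) 513-516.

[14] Yu. Nesterov and V. Spokoiny, "Random gradient-free minimization of convex functions", *Foundations of Computational Mathematics* 17 (2017) 527-566.

[15] A. Rodomanov and Yu. Nesterov, "New results on superlinear convergence of classical quasi-Newton methods", *Journal of Optimization Theory and Applications* 188 (2021) 744-769.

[16] D. A. Spielman and S.-H. Teng, "Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time", *Journal of the ACM* 51 (2004) 385-463.

[17] A. Themelis and P. Patrinos, "SuperMann: A superlinearly convergent algorithm for finding fixed points of nonexpansive operators", *IEEE Transactions on Automatic Control* 64 (2019) 4875-4890.

[18] K. Sikorski, *Optimal Solution of Nonlinear Equations* (Oxford University Press, New York, 2001).

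[19] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent", Proceedings of the 20th International Conference on Machine Learning (2003) 928-936.
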